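# Optimal Private Learning of Multivariate Log-Concave Densities in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating a log-concave density on $\mathbb R^d$, for fixed $d\ge2$, from $n$ samples under $\varepsilon$-differential privacy. We show that the minimax total variation risk is of order $n^{-2/(d+4)}+(n\varepsilon)^{-2/(d+2)}$ in the central model and $(n\varepsilon^2)^{-1/(d+2)}$ in the local model. Up to logarithmic factors, the minimax squared Hellinger risks are $(n\varepsilon)^{-2/(d+1)}$ and $(n\varepsilon^2)^{-1/(d+1)}$. One algorithm attains all four rates, in a single pass and $O(n\log^2n)$ time. To our knowledge, only the first rate was previously attainable, up to logarithms and in exponential time, and the running time is new even without privacy. The algorithm privately learns a cover of the distribution by boxes adapted to its local geometry, and then fits piecewise affine functions on the boxes.

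## 1 Introduction

A density $f$ on $\mathbb R^d$ is *log-concave* if $-\log f$ is convex. The class contains the Gaussians and the uniform distributions on convex bodies, and it is a standard nonparametric model for multivariate data. Without privacy, its sample complexity is well understood. For $d\ge2$ and up to logarithmic factors, the minimax risk is $n^{-2/(d+4)}$ in total variation (TV) and $n^{-2/(d+1)}$ in squared Hellinger distance [KS16, KDR19].

A density estimate can reveal individual records. The log-concave maximum likelihood estimator (MLE), for instance, is supported on the convex hull of the sample, so it publishes every extreme data point. *Differential privacy* (DP) [DMNS06] rules out such leakage. In its central model a trusted curator holds the data. In its local model each user randomizes their own record.

**The multivariate gap.** Efficient private learners for log-concave distributions are known in one dimension [DHS15, AAS26]. In higher dimensions one can run private hypothesis selection [BKSW19] on the cover of [KDR19]. This takes exponential time, applies to the central model, and does not give the optimal Hellinger rate.

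> **Question 1.** What are the minimax rates for privately learning a log-concave density on $\mathbb R^d$?

**Contribution 1: The rates in both models.** Let $\varepsilon\le1$ and define the *noise level*
$$\nu=\frac1{n\varepsilon}\ \ \text{(central)},\qquad \nu=\frac1{\varepsilon\sqrt n}\ \ \text{(local)}.$$
We prove that the minimax risks are
$$\Theta\big(n^{-\frac2{d+4}}+\nu^{\frac2{d+2}}\big)\ \text{ in TV},\qquad \widetilde\Theta\big(\nu^{\frac2{d+1}}\big)\ \text{ in squared Hellinger distance}.\tag{1}$$
The upper bounds hold under pure DP. The central lower bounds hold even under $(\varepsilon,\delta)$-DP with $\delta\le\varepsilon$.

> **Question 2.** How fast can these rates be attained?

**Contribution 2: Nearly linear time.** We attain (1) in $O(n\log^2n)$ time. For $d=1$, sample-optimal learning in nearly linear time is due to [ADLS17]. In general dimension, the MLE is computable in polynomial time [ADS+19] and is nearly optimal in Hellinger distance. This yields only $\widetilde O(n^{-1/(d+1)})$ in TV, and the estimators of [DKS17, KDR19] designed for TV are inefficient.

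**Contribution 3: Private learning of local geometry.** Our main tool finds a cover of all but $\widetilde O(\nu^{2/(d+1)})$ of the probability mass by boxes. Up to constants, each box is as large as it can be while $f$ stays nearly constant on it. The procedure uses logarithmically many private histograms.

| Method | Privacy | Optimality | Time |
|---|---|---|---|
| MLE [KS16, KDR19, ADS+19] | none | Hellinger, up to logs | polynomial |
| Selection from a cover [KDR19] | none | TV, up to logs | exponential |
| Private selection [BKSW19] from that cover | central | TV, up to logs | exponential |
| Theorems 3.1 and 4.1 | central or local | TV; Hellinger up to logs | $O(n\log^2n)$ |

### 1.1 Challenges and Techniques

**Challenge 1: Cubical bins are too light.** Consider the uniform distribution on a ball. Cubes that resolve its boundary to depth $t$ have mass $t^d$, so noise of size $\nu$ stops a histogram at $t=\nu^{1/d}$. Tangent boxes of size $\sqrt t\times\dots\times\sqrt t\times t$ reach $t=\nu^{2/(d+1)}$. In general the right boxes are given by a version of Macbeath regions, which depend on the unknown density.

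**Challenge 2: Errors in the geometry can compound.** We learn the boxes from the center outward. Losing a constant factor in each of logarithmically many steps would spoil the exponent. We show that a constant-size histogram, in the coordinates of a roughly correct box, determines the local shape within an absolute factor. The error is therefore reset at every step.

**Challenge 3: One record can enter many histograms.** The regions examined around different boxes overlap, sometimes heavily. We let each record walk from the center toward its own location through the known boxes. It reports only to boxes near the end of its walk. This bounds both sensitivity and time on every input, and we prove that the omitted reports are not needed.

**Lower bound techniques.** We apply Assouad's method to smooth perturbations of a Gaussian and to balls with caps removed.

### 1.2 Preliminaries

Fix $d\ge2$ and $\varepsilon\in(0,1]$. Constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d$. Write $|\cdot|$ for the Euclidean norm and put
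$$\ell=\log(1/\nu),\qquad\gamma=2/(d+1).$$
Time is counted in the real RAM model, with rounding, elementary functions and exact sampling of noise.

Let $\mathcal F_R$ be the set of upper semicontinuous log-concave densities whose mean has norm at most $R$ and whose covariance lies between $R^{-2}I$ and $R^2I$. Some such bound is unavoidable under pure DP. Samples are i.i.d. from $f\in\mathcal F_R$, and $P$ is the corresponding measure. For a function $g\ge0$, define
$$\mathrm{err}_1(g)=\min\Big\{2,\int|g-f|\Big\},\qquad \mathrm{err}_H(g)=\min\Big\{2,\int(\sqrt g-\sqrt f)^2\Big\}.$$
For densities these are twice the TV distance and the squared Hellinger distance. Our estimates need not integrate to one. By the triangle inequality, normalizing them increases the errors by factors of at most $2$ and $4$.

**Differential privacy.** An algorithm $\mathcal M$ is *$(\varepsilon,\delta)$-DP* if $\Pr(\mathcal M(Z)\in E)\le e^\varepsilon\Pr(\mathcal M(Z')\in E)+\delta$ for all events $E$ and all datasets $Z,Z'$ that differ in one record. It is *$\varepsilon$-DP* if this holds with $\delta=0$. In an *$\varepsilon$-locally private* protocol each user sends one message. The message may depend on earlier messages, and given those it is an $\varepsilon$-DP function of the user's record.

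We use the following known facts.

- **(F1)** [LV07, Theorem 5.14; KS16] An isotropic log-concave density is at least $c$ on $\{|x|\le1/9\}$ and at most $Ce^{-c|x|}$ everywhere.
- **(F2)** [LV07, Theorem 5.22] A log-concave random vector satisfies $\mathbb E|Y|^4\lesssim(\mathbb E|Y|^2)^2$.
- **(F3)** [BL88; see also Bár08] For every convex body $K\subset\mathbb R^d$ and every $t>0$,
$$\operatorname{vol}\{x\in K:\operatorname{vol}(K\cap(2x-K))\le t\}\lesssim t^\gamma(\operatorname{vol}K)^{1-\gamma}.$$

## 2 Algorithmic Building Blocks

### 2.1 Sparse Queries and Normalization

We access the data only through *$s$-sparse queries*. These are maps $\phi:\mathbb R^d\to[-1,1]^J$ with at most $s$ nonzero coordinates at every point. Write $\theta_j=\mathbb E\phi_j(X)$ and $p_j=\mathbb E|\phi_j(X)|$.

**Lemma 2.1.** *Let $1\le T\le n/4$. In either model, an $s$-sparse query can be answered $\varepsilon$-privately from $\lfloor n/(4T)\rfloor$ samples so that, for each $j$ and $t\ge1$, with probability at least $1-4e^{-t}$,*
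$$|\hat\theta_j-\theta_j|\lesssim\sqrt{tTp_j/n}+tsT\nu .\tag{2}$$
*Apart from evaluating $\phi$, this takes $O(s\log 2J)$ time per sample and $O(J\log 2J)$ further time.*

The algorithm has four stages, and each receives a quarter of the sample. A stage that makes $T$ queries answers them on disjoint batches. The first stage puts $f$ in a standard position.

**Lemma 2.2.** *Suppose $R\ge2$ and $\nu\le c/\log^2R$. With $O(\log R)$ queries of constant size, one can find an affine change of coordinates after which, with probability $1-O(\nu)$, the function $u=-\log f$ satisfies*
$$u(x)\le\kappa\ \text{ for }|x|\le1/\kappa,\qquad u(x)\ge|x|/\kappa-\kappa\ \text{ for all }x.\tag{3}$$
*Here $\kappa\ge1$ is a constant.*

Both losses are affine invariant, so we assume (3) from now on.

### 2.2 The Local Geometry of a Log-Concave Density

Let $\Omega$ be the interior of $\{f>0\}$. For $x\in\Omega$ define
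$$M(x)=\{y:\ u(x+y)\le u(x)+1\text{ and }u(x-y)\le u(x)+1\},\qquad m(x)=f(x)\operatorname{vol}M(x).$$
The set $M(x)$ is a symmetric convex body, and $\|\cdot\|_x$ denotes the norm with this unit ball. We call $m(x)$ the *local mass*, and set $m=0$ outside $\Omega$. Since $f\ge f(x)/e$ on $x+M(x)$, we have $m\le e$. Two norms are *$K$-equivalent* if each is at most $K$ times the other.

**Lemma 2.3 (Slow variation).** *If $\|z-x\|_x\le1/4$, then $z\in\Omega$, $|u(z)-u(x)|\le1/4$, and the norms at $x$ and $z$ are $3$-equivalent. In particular, $m(z)\asymp m(x)$.*

**Lemma 2.4 (Small local mass is rare).** *For all $\tau>0$, $P(m\le\tau)\lesssim\tau^\gamma$.*

The next lemma says that local mass decays geometrically along rays from the origin.

**Lemma 2.5 (Rays).** *There is a constant $c_0\in(0,1]$, and for all $K,\beta>0$ there is $K'=K'(d,K,\beta)$, such that the following hold for $z\in\Omega$.*

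*(a) If $x\in[0,z]$, then $m(x)\ge c_0m(z)$.*

*(b) If $x\in[0,z]$ and $m(x)\le Km(z)$, then $\|z-x\|_z\le K'$ and the norms at $x$ and $z$ are $K'$-equivalent.*

*(c) Let $x_0,\dots,x_k$ lie in this order on $[0,z]$, with $\|x_{i+1}-x_i\|_{x_i}\ge\beta$ for all $i<k$. If $m(x_0)\le Km(x_k)$, then $k\le K'$.*

### 2.3 Cells, Atlases and Point Location

We draw our boxes from a fixed discrete family, so that duplicates can be recognized exactly. A *shape* is a matrix $L=DU$, where $D$ is diagonal with entries in $2^{\mathbb Z}$ and $U$ is an integer lower triangular matrix with unit diagonal. A *cell* is a pair $(c,L)$ with $L$ a shape and $c\in L\mathbb Z^d$. It defines a box and a norm,
$$Q=c+L[-\tfrac12,\tfrac12)^d,\qquad\|y\|_Q=\|L^{-1}y\|_\infty.$$
A cell $Q'$ with center $c'$ is a *$K$-neighbor* of $Q$ if $\|c'-c\|_Q\le K$ and their norms are $K$-equivalent.

**Lemma 2.6.** *(a) For constant $K$, every cell has $O(1)$ $K$-neighbors, which can be listed in $O(1)$ time.*

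*(b) Let a symmetric convex body $M$ be given as the convex hull of $O(1)$ points. In $O(1)$ time one can find a shape $L$ with $L[-1,1]^d\subset M\subset C_0L[-1,1]^d$. The constant $C_0$ does not depend on the number of points.*

Put $a=100d$. A cell $Q=(c,L)$ is *fitted* if $c\in\Omega$ and
$$a\|\cdot\|_c\le\|\cdot\|_Q\le A\|\cdot\|_c .$$
By (3), $M(0)$ lies between two balls of constant radii. We can therefore fix a small cubical cell $Q_0$ centered at $0$, and constants $A\ge108aC_0$ and $\tau_0>0$, such that $Q_0$ is fitted and $m\ge\tau_0$ on $Q_0$. Set
$$C_2=3(6A)^d,\qquad C_1=\max\{2C_2/c_0,\ 3/\tau_0\}.$$

**Definition 2.7.** A *$\tau$-atlas* is a set $\mathcal A\ni Q_0$ of fitted cells with
$$\{m\ge C_1\tau\}\ \subset\ \bigcup_{Q\in\mathcal A}Q\ \subset\ \{m\ge\tau\}.$$

Since $m\le e<C_1\tau_0$, the set $\{Q_0\}$ is a $\tau_0$-atlas.

**Lemma 2.8.** *Let $\mathcal A$ be a $\tau$-atlas with $\tau\ge\nu$. Then $|\mathcal A|\lesssim1/\tau$, and the uncovered mass is $O(\tau^\gamma)$. The sum $\sum_{Q\in\mathcal A}P(Q)^{1-\alpha}$ is $O(1)$ for fixed $\alpha\in[0,\gamma)$, and is $O(\ell)$ for $\alpha=\gamma$.*

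> **Algorithm 1: $\mathrm{Near}(z)$, given a set of cells $\mathcal A$**
>
> 1. Set $(x,Q)=(0,Q_0)$.
> 2. While $x\ne z$, for at most $C\ell$ iterations:
>    - Let $x'\in[x,z]$ satisfy $\|x'-x\|_Q=\min\{1,\|z-x\|_Q\}$.
>    - If some $A$-neighbor $Q'\in\mathcal A$ of $Q$ contains $x'$, set $(x,Q)=(x',Q')$. Otherwise leave the loop.
> 3. Return the $K_0$-neighbors of $Q$ that belong to $\mathcal A$.

Ties are broken in a fixed order. Whatever $\mathcal A$ and $z$ are, the output has $O(1)$ cells.

**Lemma 2.9 (Point location).** *The constants $C$ and $K_0$ can be chosen so that the following holds. Let $\mathcal A$ be a $\tau$-atlas with $\tau\ge\nu$, and let $Q\in\mathcal A$ have center $c$. If $m(z)\ge\tau$ and $\|z-c\|_c\le1/4$, then $Q\in\mathrm{Near}(z)$. In particular, $\mathrm{Near}(z)$ includes every cell of $\mathcal A$ that contains $z$.*

### 2.4 Growing an Atlas Privately

Let $\eta\le0.01$ be a small constant. Let $\tau_*=C_*\nu\ell^2$, where the large constant $C_*$ is chosen after $\eta$. We take $\nu$ small enough that $\tau_*\le\tau_0$.

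> **Algorithm 2: Grow**
>
> 1. Set $\mathcal A=\{Q_0\}$ and $\tau=\tau_0$.
> 2. While $\tau\ge\tau_*$, perform the following round $r_0$ times and then halve $\tau$.
>    - Make one query, with a coordinate for each $Q=(c,L)\in\mathcal A$ and each $k\in\mathbb Z^d$ with $\|k\|_\infty\le A$:
>    $$\phi_{Q,k}(z)=\mathbf 1\{z\in Q+Lk\text{ and }Q\in\mathrm{Near}(z)\}.$$
>    - *Expand* each $Q$ with $\hat\theta_{Q,0}\ge\tau$. To do so, form
>    $$\widehat M=\operatorname{conv}\{Lk:\ \min(\hat\theta_{Q,k},\hat\theta_{Q,-k})\ge\hat\theta_{Q,0}/2\},$$
>    and obtain a shape $L'$ by applying Lemma 2.6(b) to $\widehat M/(6a)$. Add to $\mathcal A$ all cells of shape $L'$ with center in $c+\widehat M/8$.
> 3. Query $\phi_Q(z)=\mathbf 1\{z\in Q\text{ and }Q\in\mathrm{Near}(z)\}$ for $Q\in\mathcal A$. Call the answers $w_Q$, and return $(\mathcal A,w)$.

Here $r_0$ is a constant. The algorithm aborts if some $\widehat M$ has empty interior, if $|\mathcal A|>1/\nu$, if some $w_Q<\nu$, or if $\sum_Qw_Q$ exceeds a suitable constant. After an abort the final estimates are zero.

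Call the answer to a query *accurate* if, for all $j$,
$$|\hat\theta_j-\theta_j|\le\tfrac\eta2\big(\sqrt{p_j\tau_*}+\tau_*\big).\tag{4}$$
The right side is at most $\eta(p_j+\tau_*)$.

**Lemma 2.10 (One round).** *Suppose a round starts with a $\tau$-atlas and receives an accurate answer. Then it ends with a $\tau$-atlas. Moreover, if $x$ was covered before the round and $m(x)\ge C_2\tau$, then $x+M(x)/200$ is covered after it.*

**Proposition 2.11.** *With probability $1-O(\nu)$, Algorithm 2 returns a $\tau$-atlas with $\tau\in[\tau_*/2,\tau_*)$, together with weights satisfying $P(Q)/2\le w_Q\le2P(Q)$.*

## 3 Optimal Private Log-Concave Density Estimation

For $h\in\{1,\frac12,\frac14,\dots\}$, divide each cell $Q$ into $h^{-d}$ congruent sub-boxes. For a sub-box $B$, let $\psi_{B,0},\dots,\psi_{B,d}$ be the constant $1$ and the standardized box coordinates. They are orthonormal under the uniform distribution on $B$ and bounded by $\sqrt3$ there. The projection of $f$ onto affine functions on $B$ is
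$$\Pi_Bf=\frac1{\operatorname{vol}B}\sum_{i=0}^d\mathbb E[\psi_{B,i}(X)\mathbf 1_B(X)]\,\psi_{B,i}.$$
We estimate these expectations from the query coordinates $\psi_{B,i}(z)\mathbf 1\{z\in B,\ Q\in\mathrm{Near}(z)\}/\sqrt3$. Denote the resulting piecewise affine function on $Q$ by $\hat f_{Q,h}$. A query that uses one bandwidth per cell is $O(1)$-sparse.

> **Algorithm 3: Learn**
>
> 1. Normalize as in Lemma 2.2.
> 2. Run Algorithm 2 to obtain $(\mathcal A,w)$.
> 3. *(TV estimate.)* Let $h_Q$ be the largest power of two not exceeding $\max\{(nw_Q)^{-1/(d+4)},(\nu/w_Q)^{1/(d+2)}\}$. With one query, compute $g_Q=(\hat f_{Q,h_Q})_+$ for all $Q$.
> 4. *(Hellinger estimate.)* Put $e_{Q,h}=\sqrt{\tau_*/(w_Qh^d)}$, and call $h$ *admissible* for $Q$ if $e_{Q,h}\le1$. Compute all admissible $\hat f_{Q,h}$, using one query per bandwidth. For $x\in Q$, let $I_h(x)$ be the closed interval with center $\hat f_{Q,h}(x)$ and radius $C_3e_{Q,h}w_Q/\operatorname{vol}Q$. Intersect these intervals, from the smallest admissible $h$ upward, for as long as the intersection stays nonempty. Let $g'_Q(x)$ be the positive part of its midpoint. If no bandwidth is admissible, set $g'_Q=0$.
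> 5. Define $\hat f_1(x)=g_Q(x)$ and $\hat f_H(x)=g'_Q(x)$, where $Q$ is the first cell of $\mathrm{Near}(x)$ that contains $x$. Both are zero if there is no such cell.

The output consists of the coordinate change, the atlas, the weights and the estimated coefficients. The pointwise rules in steps 4 and 5 are applied at evaluation time.

**Theorem 3.1 (Main theorem).** *For every $d\ge2$ there is $c>0$ such that the following holds in both privacy models, whenever $R\ge2$ and $\nu\le c/\log^2R$. Algorithm 3 is $\varepsilon$-private, reads each sample at most once, and takes $O(n\log^2n)$ time on every input. Its estimates can be evaluated at any point in $O(\log^2n)$ time. For all $f\in\mathcal F_R$,*
$$\mathbb E\,\mathrm{err}_1(\hat f_1)\lesssim n^{-\frac2{d+4}}+\nu^{\frac2{d+2}},\qquad \mathbb E\,\mathrm{err}_H(\hat f_H)\lesssim\nu^{\frac2{d+1}}\log^4(1/\nu).$$

The bias is controlled by the following lemma. For a sub-box $B$ of a cell with center $c$, put
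$$\omega(B)=\inf_{q\text{ affine}}\ \sup_B|f-q|\,/f(c).$$

**Lemma 3.2.** *In a fitted cell, every sub-box of bandwidth $h$ has $\omega(B)\le\min\{1,Ch\}$. The average of $\omega(B)$ over these sub-boxes is $O(h^2)$.*

**Proof overview.** By Lemma 3.2, on a fitted cell $f$ behaves on average like a twice differentiable function. A cell of mass $w$ thus contributes $w[(nw)^{-2/(d+4)}+(\nu/w)^{2/(d+2)}]$ to the TV error. Both exponents are below $\gamma$, so Lemma 2.8 sums these contributions with no logarithmic loss. In squared Hellinger distance a cell contributes $\widetilde O(w^{1-\gamma}\nu^\gamma)$, which is the borderline case of that lemma. Appendix C gives the details.

## 4 Lower Bounds

**Theorem 4.1.** *Let $R$ exceed a suitable constant and let $\nu\le1$. Consider any $(\varepsilon,\delta)$-DP estimator with $\delta\le\varepsilon$, or any $\varepsilon$-locally private estimator, with the corresponding value of $\nu$. Then*
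$$\sup_{f\in\mathcal F_R}\mathbb E\,\mathrm{err}_1(\hat f)\gtrsim n^{-\frac2{d+4}}+\nu^{\frac2{d+2}},\qquad\sup_{f\in\mathcal F_R}\mathbb E\,\mathrm{err}_H(\hat f)\gtrsim\nu^{\frac2{d+1}}.$$

The two losses respond differently to central privacy. In TV, privacy costs only a constant factor as long as $\varepsilon\gtrsim n^{-2/(d+4)}$. In Hellinger distance, it reduces the effective sample size to $n\varepsilon$ throughout.

## 5 Conclusion

We found the private minimax rates for multivariate log-concave densities and attained them in nearly linear time. The TV rates are tight up to constants, while the Hellinger bounds leave a logarithmic gap. Our estimates need not be log-concave, and our analysis assumes that the data distribution is. It would be interesting to obtain proper or agnostic guarantees in the same running time, and to decide whether the local rates require interaction.

## Appendix A. Additional Discussion of Related Work

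**Density estimation.** Private estimation over smoothness classes is studied in [WZ10, BD14, DJW18], using fixed partitions or bases. Floating bodies are estimated privately in [BMZ22]. Without privacy, [CL26] give Hellinger guarantees for minimum-distance estimators, and [KP22] give efficient near-optimal estimators for convex regression.

**Macbeath regions.** When $f$ is uniform on a convex body, $x+M(x)$ is the region introduced in [Mac52], and Lemma 2.3 is a classical property of it. Following a ray through a hierarchy of such regions is the basis of the polytope membership structures of [AFM17, AM18]. There the body is known. Here the regions must be learned, and the walk also serves to bound sensitivity.

**Privacy and statistical tools.** Lemma 2.2 is a form of the recursive preconditioning of [KLSU19]. Using each private output to localize the next private step also drives the optimization algorithm of [Low26]. Algorithm 2 runs many such recursions at once. The local protocol in Lemma 2.1 is the Hadamard technique of [BNST17, ASZ19], and the interval rule in Algorithm 3 is from [GN97]. The lower bounds combine standard hard families [KS16, KDR19] with private versions of Assouad's method [ASZ21, DJW18].

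## Appendix B. Deferred Proofs for Section 2

### B.1 Proofs for Section 2.1

**Proof of Lemma 2.1.** Let $b=\lfloor n/(4T)\rfloor\ge n/(8T)$. Note that $1/n\le\nu$ in both models.

In the central model, the batch mean of $\phi$ has $\ell_1$-sensitivity at most $2s/b$. Add independent Laplace noise of scale $2s/(b\varepsilon)$ to each coordinate. Bernstein's inequality and the Laplace tail give (2).

In the local model, pad $J$ to a power of two. Each user picks a uniformly random row $H_i$ of the $J\times J$ Walsh–Hadamard matrix. The user sends $i$ and a sign $\xi$ with mean $\tanh(\varepsilon/2)\langle H_i,\phi(X)\rangle/s$. This is $\varepsilon$-private because $|\langle H_i,\phi(X)\rangle|\le s$. The vector $s\xi H_i/\tanh(\varepsilon/2)$ has mean $\theta$ and entries of size $O(s/\varepsilon)$. By Hoeffding's inequality, its batch average has coordinate error $O(s\sqrt{tT}\nu)$, which gives (2). One fast Hadamard transform computes this average. ∎

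**Proof of Lemma 2.2.** Put $Z=(1,X)$ and $S=\mathbb EZZ^\top$. Then $(9R^4)^{-1}I\preceq S\preceq9R^2I$. Fix a small constant $\zeta$ and start with $W=9R^2I$.

Suppose $W\succeq S$, and let $Y=W^{-1/2}Z$. Then $\mathbb E|Y|^2\le d+1$, so $\mathbb E|Y|^4\lesssim1$ by (F2). For a large constant $K$, discarding the event $|Y|>K$ changes $\mathbb EYY^\top$ by at most $\zeta/2$ in operator norm. Query the entries of $YY^\top\mathbf 1\{|Y|\le K\}/K^2$.

Apply (2) with $T=O(\log R)\lesssim\nu^{-1/2}$ and $t=3\ell$. For small $\nu$, with probability $1-O(\nu^3)$ we obtain a symmetric matrix $\widehat S$ within $\zeta$ of $\mathbb EYY^\top$. Then $W'=W^{1/2}(\widehat S+\zeta I)W^{1/2}$ satisfies
$$S\preceq W'\preceq S+2\zeta W.$$
Abort if $W'$ is not positive definite, and otherwise replace $W$ by $W'$. After $O(\log R)$ iterations, $S\preceq W\preceq(1+3\zeta)S$.

Write $W=GG^\top$ with $G$ lower triangular. The first coordinate of $G^{-1}Z$ is constant, and the others are an invertible affine function of $X$. The second moment matrix of $G^{-1}Z$ is within $3\zeta$ of $I$. The last $d$ coordinates therefore have mean $O(\zeta)$ and covariance $I+O(\zeta)$. For small $\zeta$, (F1) gives (3). ∎

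### B.2 Proofs for Section 2.2

Convexity of $u$ gives two implications:
$$\|y\|_x\le1\ \Longrightarrow\ |u(x+y)-u(x)|\le\|y\|_x,\tag{5}$$
$$t\ge1\text{ and }u(x\pm y)\le u(x)+t\ \Longrightarrow\ \|y\|_x\le t.\tag{6}$$

**Proof of Lemma 2.3.** Suppose $r=\|z-x\|_x<1$ and $\|y\|_x\le1-r$. By (5), $u(z\pm y)\le u(x)+1\le u(z)+1+r$. Hence $z\in\Omega$, and (6) gives $\|\cdot\|_z\le\frac{1+r}{1-r}\|\cdot\|_x$. For $r\le1/4$ the factor is at most $5/3$, so $\|x-z\|_z\le5/12$. Exchanging $x$ and $z$ gives the reverse inequality with factor $17/7<3$. ∎

**Proof of Lemma 2.4.** For integers $j$, let $K_j=\{u\le j\}$. If $j-1<u(x)\le j$, then $K_j\cap(2x-K_j)\subset x+M(x)$. For such $x$, the inequality $m(x)\le\tau$ therefore implies $\operatorname{vol}(K_j\cap(2x-K_j))\le\tau e^j$. By (F3),
$$P(m\le\tau)\lesssim\sum_je^{1-j}(\tau e^j)^\gamma(\operatorname{vol}K_j)^{1-\gamma}\lesssim\tau^\gamma\sum_j(e^{-j}\operatorname{vol}K_j)^{1-\gamma}.$$
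By (3), $K_j$ is empty for $j<-\kappa$ and otherwise has volume $O((j+\kappa+1)^d)$. Since $\gamma<1$, the last sum is $O(1)$. ∎

**Proof of Lemma 2.5.** Write $x=\lambda z$, $\Delta=u(z)-u(x)$ and $t=1+|\Delta|$. By (3), $u(0)\le\kappa\le\inf u+2\kappa$. Since $u(x)\le\max\{u(0),u(z)\}$, we have $\Delta\ge-2\kappa$. We first show that
$$\operatorname{conv}\big(M(z)\cup\{\pm(z-x)\}\big)\subset Ct^2M(x).\tag{7}$$

*Case $\lambda\ge1/2$.* For $y\in M(z)$, the points $x\pm\lambda y$ lie on the segments $[0,z\pm y]$. The points $x\pm(z-x)$ lie on $[0,z]$. At all of these points, $u\le\max\{u(0),u(z)+1\}\le u(x)+Ct$. Now (6) gives (7).

*Case $\lambda<1/2$.* If $|y|\le1/(2\kappa)$, then $x\pm y$ is a convex combination of $z$ and a point of norm at most $1/\kappa$. Thus $u(x\pm y)\le u(x)+Ct$, and $CtM(x)$ contains the Euclidean unit ball. Convexity also gives $u(x)+\kappa\le\frac12(u(z)+\kappa)+2\kappa$, whence $u(z)\le Ct$. By (3), $z+M(z)$ lies in a ball of radius $O(t)$ about the origin. So does the left side of (7), which proves (7).

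Next, for any vector $y$,
$$\operatorname{vol}\operatorname{conv}(M(z)\cup\{\pm y\})\gtrsim(1+\|y\|_z)\operatorname{vol}M(z).\tag{8}$$
Indeed, by John's theorem we may assume that $M(z)$ lies between the balls of radii $1$ and $\sqrt d$. The hull then contains a cone of height $|y|$ over a unit $(d-1)$-ball.

Combining (7) and (8),
$$\frac{m(x)}{m(z)}=e^\Delta\frac{\operatorname{vol}M(x)}{\operatorname{vol}M(z)}\gtrsim\frac{e^\Delta}{(1+|\Delta|)^{2d}}\,(1+\|z-x\|_z).$$
Since $\Delta\ge-2\kappa$, this proves (a).

Under the hypothesis of (b), the same display bounds $\Delta$, $\|z-x\|_z$ and $\operatorname{vol}M(x)/\operatorname{vol}M(z)$ in terms of $K$. Then (7) gives $M(z)\subset K''M(x)$ for some $K''=K''(d,K)\ge1$. For $y\in M(x)$, the hull in (8) lies in $K''M(x)$, so $\|y\|_z$ is bounded too. This proves (b).

In (c), part (a) gives $m(x_i)\le m(x_0)/c_0\le(K/c_0)m(x_k)$. By (b), the norms at all the $x_i$ are uniformly equivalent to the norm at $x_k$. Also by (b), $\sum_i\|x_{i+1}-x_i\|_{x_k}=\|x_k-x_0\|_{x_k}$ is bounded. Each summand is bounded below, so $k$ is bounded. ∎

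### B.3 Proofs for Section 2.3

**Proof of Lemma 2.6.** (a) Let $(c',L')$ be a $K$-neighbor of $(c,L)$, and put $W=L^{-1}L'=U^{-1}(D^{-1}D')U'$. Its entries are at most $K$ in absolute value. Its diagonal is that of $D^{-1}D'$ and consists of powers of two in $[1/K,K]$. Since $U^{-1}$ and $U'$ are integer matrices, all entries of $W$ lie in $2^{-\lceil\log_2K\rceil}\mathbb Z$. The entries of $L^{-1}(c'-c)$ lie in the same grid and obey the same bound. We enumerate these finitely many possibilities.

(b) Let the columns of $V$ be $d$ of the given points with largest absolute determinant. By symmetry and Cramer's rule, $V[-1/d,1/d]^d\subset M\subset V[-1,1]^d$. Let $G$ be the lower triangular Cholesky factor of $VV^\top$, so that $G^{-1}V$ is orthogonal. Choose $D$ with $G_{ii}/D_{ii}\in[1,2)$.

By subtracting integer multiples of earlier rows, working from right to left, reduce the off-diagonal entries of $D^{-1}G$ to absolute value at most $2$. This gives a matrix $U$ for which $(DU)^{-1}G$ and its inverse are bounded. Rescale $DU$ by a suitable constant power of two. ∎

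We will use the following consequence of Lemma 2.3.

$(\ast)$ *Let $Q$ and $Q'$ be fitted, and let $c$ be the center of $Q$. If some $x'\in Q'$ has $\|x'-c\|_Q\le3/2$, then $Q'$ is an $A$-neighbor of $Q$.*

Indeed, the local norms at both centers are $3$-equivalent to the norm at $x'$. The cell norms are therefore $(9A/a)$-equivalent, and the centers are at $\|\cdot\|_Q$-distance at most $3/2+9A/(2a)\le A$.

**Proof of Lemma 2.8.** By $(\ast)$ and Lemma 2.6(a), each point lies in $O(1)$ fitted cells. If $Q$ is fitted, then $P(Q)\asymp m(x)$ for all $x\in Q$. Hence for $\alpha\in[0,1]$,
$$\sum_{Q\in\mathcal A}P(Q)^{1-\alpha}\asymp\sum_{Q\in\mathcal A}\int_Qm^{-\alpha}\,dP\lesssim\int_{\{m\ge\tau\}}m^{-\alpha}\,dP.$$
Taking $\alpha=1$ bounds $|\mathcal A|$. For $\alpha\le\gamma$, split the range $[\tau,e]$ of $m$ dyadically and apply Lemma 2.4. The same lemma bounds the uncovered mass. ∎

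**Proof of Lemma 2.9.** Every step of the walk that does not end at $z$ has $\|x'-x\|_x\ge1/(3A)$. By Lemma 2.5(c), the local mass halves every $O(1)$ such steps. It stays in $[c_0\tau,e]$ by Lemma 2.5(a). For large $C$, the walk therefore ends before the iteration limit.

Let $Q^*$ be the last cell of the walk and $c^*$ its center. If the walk reached $z$, put $x'=z$. Otherwise let $x'$ be the proposed point at which it stopped. In the second case, $(\ast)$ shows that no cell of $\mathcal A$ contains $x'$, so $m(x')<C_1\tau$. In both cases,
$$x'\in[0,z],\qquad m(x')\le C_1m(z),\qquad\|x'-c^*\|_{Q^*}\le3/2.$$
Apply Lemma 2.3 to the pairs $(c^*,x')$ and $(c,z)$, and Lemma 2.5(b) to $(x',z)$. The four local norms are $O(1)$-equivalent, and the four points are within distance $O(1)$ in these norms. Since $Q$ and $Q^*$ are fitted, $Q$ is a $K_0$-neighbor of $Q^*$ for a constant $K_0$. ∎

### B.4 Proofs for Section 2.4

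**Proof of Lemma 2.10.** Fix $Q=(c,L)\in\mathcal A$, drop the subscript $Q$, and put $v=f(c)\operatorname{vol}Q$. Points of $Q$ are within $\|\cdot\|_c$-distance $1/(2a)\le1/400$ of $c$. Thus $P(Q)\in[0.997v,1.003v]$. We also have
$$\theta_k\le P(Q+Lk),\qquad|\hat\theta_k-\theta_k|\le0.01(\theta_k+\tau).$$

*Step 1: The necessary reports arrive.* Suppose $v\ge\tau/1.03$. Then $m(c)\ge(2a)^dv$, and Lemma 2.3 gives $m\ge\tau$ on $c+M(c)/4$. If $\|Lk\|_c\le1/5$, then $\|k\|_\infty\le A$ and $Q+Lk\subset c+M(c)/4$. By Lemma 2.9 and (5),
$$\theta_k=P(Q+Lk)\ge e^{-1/4}v\qquad\text{whenever }\|Lk\|_c\le1/5.\tag{9}$$

*Step 2: Which cells are expanded.* If $Q$ is expanded, then $\tau\le1.01P(Q)+0.01\tau$, so $v\ge\tau/1.03$. Step 1 then applies and gives $\hat\theta_0\in[0.97v,1.03v]$.

Conversely, suppose some $x\in Q$ has $m(x)\ge C_2\tau$. Since $m(x)\le e^{1/4}3^d(2A)^dv$, we get $v\ge2\tau$. Step 1 gives $\hat\theta_0\ge0.98v-0.01\tau\ge\tau$, so $Q$ is expanded.

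*Step 3: The estimated shape.* Let $Q$ be expanded. We claim that
$$M(c)/6\subset\widehat M\subset2M(c).\tag{10}$$
If $\|Lk\|_c\le1/5$, then (9) gives $\hat\theta_{\pm k}\ge0.75v\ge\hat\theta_0/2$, so $Lk\in\widehat M$. Every $y\in M(c)/6$ is a convex combination of lattice points $Lk$ with $\|Lk-y\|_Q\le1$. These satisfy $\|Lk\|_c\le1/6+1/a\le1/5$. This proves the first inclusion.

Now suppose $\hat\theta_{\pm k}\ge\hat\theta_0/2$. Then $P(Q\pm Lk)\ge\theta_{\pm k}\ge0.46v>v/e$. So there are vectors $y_\pm$, with $\|y_\pm\|_c\le1/(2a)$, such that $u(c\pm Lk+y_\pm)\le u(c)+1$. Also $u(c-y_\pm)\le u(c)+1$. Taking midpoints gives $u(c\pm Lk/2)\le u(c)+1$, which proves the second inclusion.

*Step 4: The new cells.* By (10) and Lemma 2.6(b),
$$3aL'[-1,1]^d\subset M(c)\subset36aC_0L'[-1,1]^d.$$
The new centers lie in $c+M(c)/4$. By Lemma 2.3 and $A\ge108aC_0$, the new cells are fitted. Two applications of that lemma show that $m\ge e^{-1/2}9^{-d}(2a)^dv\ge\tau$ on them. The enlarged set is therefore a $\tau$-atlas.

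Finally, let $x\in Q$ and $x'\in x+M(x)/200$. The center $c'$ of the cell of shape $L'$ that contains $x'$ satisfies
$$\|c'-c\|_c\le\frac1{2a}+\frac3{200}+\frac1{6a}<\frac1{48}.$$
By (10), $c'\in c+\widehat M/8$, so this cell is added. ∎

**Proof of Proposition 2.11.** First suppose that all answers are accurate. We show that $r_0$ rounds turn a $\tau$-atlas into a $(\tau/2)$-atlas. By Lemma 2.10, it is enough to show that every $z$ with $m(z)\ge C_1\tau/2$ becomes covered.

By Lemma 2.5(a), $m\ge C_2\tau$ on $[0,z]$. Put $x_0=0$, and let $x_{i+1}\in[x_i,z]$ satisfy
$$\|x_{i+1}-x_i\|_{x_i}=\min\{1/200,\ \|z-x_i\|_{x_i}\}.$$
By Lemma 2.5(c), this sequence reaches $z$. If $z$ is not already covered, let $x_j$ be its first uncovered point. Then $j\ge1$, and for all $i\ge j$,
$$m(x_j)<C_1\tau\le2m(z)\le(2/c_0)\,m(x_i).$$
By Lemma 2.5(c) again, only $O(1)$ points follow $x_j$. By Lemma 2.10, each round covers the next point of the sequence. A constant $r_0$ therefore suffices.

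By induction, the loop ends with a $\tau$-atlas for some $\tau\in[\tau_*/2,\tau_*)$. In the last query, Lemma 2.9 gives $\theta_Q=P(Q)$. Each cell has $P(Q)\gtrsim\tau_*$, so for small $\eta$ the weights are within a factor of two. By (10) and Lemma 2.8, no abort occurs if $C_*$ is large.

It remains to bound the probability of an inaccurate answer. There are $O(\ell)$ queries. Each is $O(1)$-sparse, has $O(1/\nu)$ coordinates, and is independent of its own batch. These constants do not depend on $C_*$. Applying (2) with $t=3\ell$ and a union bound, all errors are $O(\sqrt{p_j\nu\ell^2}+\nu\ell^2)$ with probability $1-O(\nu)$. For large $C_*$, this implies (4). ∎

## Appendix C. Deferred Proofs for Section 3

**Proof of Lemma 3.2.** Work in the coordinates of the cell, and put $F(y)=u(c+Ly)-u(c)$. By (5), $|F(y)|\le\|y\|_\infty/a$ on $[-a,a]^d$. Being convex, $F$ is $O(1)$-Lipschitz on $[-2d,2d]^d$. Approximating $e^{-F}$ by constants gives $\omega(B)\le\min\{1,Ch\}$.

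Let $y_B$ be the center of $B$, let $q$ be a supporting affine function of $F$ at $y_B$, and let $\mathbf e_i$ be the coordinate vectors. The function $F-q$ is convex and nonnegative, and $B$ lies in the convex hull of the points $y_B\pm dh\,\mathbf e_i$. Hence
$$\sup_B(F-q)\le\sum_{i=1}^d\big[F(y_B+dh\,\mathbf e_i)-2F(y_B)+F(y_B-dh\,\mathbf e_i)\big].$$
Sum the $i$-th bracket over a row of $1/h$ sub-boxes in direction $i$. It telescopes to at most $2d$ first differences, each of size $O(h)$. The average of $\sup_B(F-q)$ is therefore $O(h^2)$. Finally, on $B$ we have $|e^{-F}-e^{-q}|\lesssim F-q$, and $e^{-q}$ is within $O(h^2)$ of its tangent at $y_B$. ∎

**Proof of Theorem 3.1.**

*Privacy.* Each record belongs to one batch, and each query is determined by earlier private answers. Every query is $s$-sparse for a fixed constant $s$, whether or not those answers were accurate. Changing one record thus affects only one factor in the density of the transcript. By Lemma 2.1, it changes that factor by a ratio of at most $e^\varepsilon$. In the local model, each user sends one $\varepsilon$-private message.

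*Time.* Store $\mathcal A$ in a balanced search tree. A call to $\mathrm{Near}$ then takes $O(\log^2n)$ time, and one call is made per sample or evaluation. Normalization takes $O(n)$ time. The remaining stages make $O(\ell)$ queries.

By the abort rules, each of these queries has $O(n)$ coordinates. In step 3 this follows from $\sum_Qh_Q^{-d}\lesssim\sum_Qnw_Q\lesssim n$. In step 4, each query has $O(\sum_Qw_Q/\tau_*)=O(1/\nu)$ coordinates. The total time is $O(n\log^2n)$.

*Reduction to cells.* Condition on success in Lemma 2.2 and Proposition 2.11. Failure contributes $O(\nu)$ to either risk. By Lemma 2.9, the condition $Q\in\mathrm{Near}(z)$ holds for all $z\in Q$, so the queries target the true coefficients of $\Pi_Bf$. Either loss is at most the uncovered mass, which is $O(\tau_*^\gamma)$, plus the sum of the losses on the cells.

Fix a cell $Q$ with center $c$, and write $w=w_Q$. On $Q$ we have $f\asymp f(c)\asymp w/\operatorname{vol}Q$, and each sub-box has $P(B)\asymp wh^d$. The projection $\Pi_B$ fixes affine functions and is bounded in the supremum norm. Hence
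$$\sup_B|\Pi_Bf-f|\lesssim f(c)\,\omega(B).\tag{11}$$

*Total variation.* Let $h=h_Q$. We have $h\le1$ because $w\ge\nu\ge1/n$. Integrating (2) with $T=1$ shows that each coefficient has expected error $O(\sqrt{P(B)/n}+\nu)$. With (11) and Lemma 3.2, this gives
$$\mathbb E\int_Q|g_Q-f|\lesssim wh^2+h^{-d}\Big(\sqrt{wh^d/n}+\nu\Big)\lesssim n^{-\frac2{d+4}}w^{1-\frac2{d+4}}+\nu^{\frac2{d+2}}w^{1-\frac2{d+2}}.$$
Both $2/(d+4)$ and $2/(d+2)$ are less than $\gamma$, so Lemma 2.8 sums these terms to the claimed bound. The uncovered mass is $O((\nu\ell^2)^\gamma)\lesssim\nu^{2/(d+2)}$.

*Hellinger distance.* As in Proposition 2.11, all answers in step 4 are accurate with probability $1-O(\nu)$. Assume that they are. If $w<\tau_*$, the loss on $Q$ is $P(Q)\lesssim w^{1-\gamma}\tau_*^\gamma$. Suppose then that $w\ge\tau_*$.

Write $e_h=e_{Q,h}$, and let $\omega_h(x)$ be the value of $\omega$ on the sub-box of bandwidth $h$ that contains $x$. For admissible $h$, (4) bounds each coefficient error by $O(wh^de_h)$. By (11),
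$$|\hat f_{Q,h}(x)-f(x)|\lesssim\frac w{\operatorname{vol}Q}\big(e_h+\omega_h(x)\big).$$
Call an admissible $h$ *good* at $x$ if $\omega_h(x)\le2^de_h$. For large $C_3$, every good $h$ has $f(x)\in I_h(x)$. The smallest admissible bandwidth is good, since it has $e_h>2^{-d/2}$. Admissible bandwidths below a good one are good, because $\omega_h(x)$ is nondecreasing in $h$ and $e_h$ is decreasing.

Let $h(x)$ be the largest good bandwidth. All intervals up to $h(x)$ contain $f(x)$, so the selected midpoint lies in $I_{h(x)}(x)$. Thus $|g'_Q(x)-f(x)|\lesssim f(c)\,e_{h(x)}$. If $h(x)<1$, then $2h(x)$ is not good, which gives $e_{h(x)}\le\omega_{2h(x)}(x)$. With $p=2-2\gamma$, it follows that
$$e_{h(x)}^2\le e_1^2+\sum_{h<1\text{ admissible}}e_h^{2\gamma}\,\omega_{2h}(x)^p.$$

By Lemma 3.2, the average of $\omega_{2h}^p$ over $Q$ is $O(h^{\min\{2p,\,p+1\}})$. For $p\le1$ this is Jensen's inequality, and for $p>1$ it follows from $\omega_{2h}\lesssim h$. Moreover $e_h^{2\gamma}=(\tau_*/w)^\gamma h^{-d\gamma}$, and for $d\ge2$,
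$$\min\{2p,\ p+1\}=\frac{\min\{4d-4,\ 3d-1\}}{d+1}\ge d\gamma.$$
Each of the $O(\ell)$ terms, including $e_1^2=\tau_*/w$, therefore has average $O((\tau_*/w)^\gamma)$. We conclude that
$$\int_Q\Big(\sqrt{g'_Q}-\sqrt f\Big)^2\le\int_Q\frac{(g'_Q-f)^2}f\lesssim\ell\,w^{1-\gamma}\tau_*^\gamma.$$
By Lemma 2.8, the total loss is $O(\ell^2\tau_*^\gamma)\lesssim\nu^\gamma\ell^4$. ∎

## Appendix D. Proof of Theorem 4.1

**Step 1: Indistinguishable pairs.** Let two data distributions have TV distance $\alpha$ and squared Hellinger distance $\beta$. We claim that the laws of the estimator are within TV distance $1/2$ if $\beta\le c/n$ or $\alpha\le c\nu$, for a small constant $c$.

The first case follows from subadditivity of squared Hellinger distance over independent samples. For the second case in the central model, changing one record changes the output law by at most $e^\varepsilon-1+\delta\le3\varepsilon$ in TV. The two samples can be coupled to differ in $n\alpha$ records on average. The output laws are thus within $3n\varepsilon\alpha$.

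In the local model, the Kullback–Leibler divergence between the transcripts is at most $4(e^\varepsilon-1)^2n\alpha^2$ [DJW18]. Pinsker's inequality completes the claim.

**Step 2: Assouad's argument.** Suppose the densities $f_\sigma$, $\sigma\in\{\pm1\}^N$, agree outside disjoint sets $S_1,\dots,S_N$. Suppose that on $S_j$ they depend only on $\sigma_j$, and that flipping one sign produces loss $\Delta$. Then $N\Delta\le2$.

Given an estimate, decode $\sigma_j$ by choosing the closer alternative on $S_j$. By the triangle inequality, each wrong sign contributes at least $\Delta/4$ to the loss. Their total is below $2$, so truncation of the loss has no effect. If all pairs that differ in one sign satisfy the conclusion of Step 1, then for uniform $\sigma$ each sign is wrong with probability at least $1/4$. The risk is then at least $N\Delta/16$.

**Step 3: Total variation.** Let $\varphi$ be the standard Gaussian density. Fix a nonzero smooth function $b$, compactly supported in $(0,1)^d$, with integral zero. For $1/h\in\mathbb N$, divide $[0,1]^d$ into $N=h^{-d}$ cubes with lower corners $x_j$, and put
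$$f_\sigma(x)=\varphi(x)+c'h^2\sum_j\sigma_j\,b\big((x-x_j)/h\big).$$
The perturbation and its first two derivatives are $O(c')$. For small $c'$, each $f_\sigma$ is therefore a log-concave density in $\mathcal F_R$.

Flipping one sign gives $\Delta\asymp\alpha\asymp h^{d+2}$ and $\beta\lesssim h^{d+4}$. Step 1 applies when $h$ is a sufficiently small constant multiple of $\max\{n^{-1/(d+4)},\nu^{1/(d+2)}\}$. The risk is at least of order $N\Delta\asymp h^2$, as claimed.

**Step 4: Hellinger distance.** For small $t$, the unit ball has $2N$ disjoint caps of height $t$, with $N\asymp t^{-(d-1)/2}$. Each has volume of order $t^{(d+1)/2}$. Pair the caps, and let $\sigma_j$ choose which cap of the $j$-th pair to remove. The resulting bodies are convex, have equal volume, and contain the ball of radius $1/2$. Their uniform densities lie in $\mathcal F_R$ for a large constant $R$.

Flipping one sign gives $\Delta\asymp\alpha\asymp t^{(d+1)/2}$. Step 1 applies when $t$ is a sufficiently small constant multiple of $\nu^{2/(d+1)}$. The risk is at least of order $N\Delta\asymp t$. ∎
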